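\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\cD}{{}^{\mathrm c}D}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Optimal Control of Incommensurate Fractional Compartmental Models:\\ A Product Formula for the Maximal Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider controlled compartmental models with Caputo orders $1\ge\alpha_1\ge\dots\ge\alpha_n>0$ and a compact control set. The total production grows at most linearly, and the per capita loss rates grow at most like the $p$-th power of the population, where $p\ge1$. We show that the largest possible growth of such models is governed by the number
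\[
\Pi=\prod_{k=1}^{n-1}\Big(1+\frac{\alpha_k-\alpha_{k+1}}{\alpha_n}\Big).
\]
If $(p-1)\Pi<p$, then on a given time interval no control takes a population of size $A\ge1$ beyond $CA^{\gamma}$, where $\gamma=\Pi/(p-(p-1)\Pi)$. If $(p-1)\Pi=p$, the trajectories are still bounded there, uniformly in the control. For $n\ge2$ distinct orders, an explicit network without sources shows that these results are sharp. The largest population it can reach is $A^{\gamma+o(1)}$ in the first case and superpolynomial in $A$ in the second. If $(p-1)\Pi>p$ and $A$ is large, a bounded control makes it blow up. In the range $(p-1)\Pi\le p$, which contains the bilinear models for all orders, we deduce the Pontryagin maximum principle and, under the usual convexity condition, the existence of optimal controls.
\end{abstract}

\section{Introduction}

The Pontryagin maximum principle \cite{PBGM} is useful once we know that the controls generate trajectories and that the optimal value is finite. For the compartmental models of epidemiology, pharmacology and chemical kinetics, both facts are checked by adding the equations, which bounds the total population. This argument also works when all the derivatives are replaced by Caputo derivatives of one common order.

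Fractional maximum principles were obtained, among others, by Kamocki \cite{K14} and by Bergounioux and Bourdin \cite{BB}. Lin and Yong \cite{LY} treated singular Volterra equations. For incommensurate systems, where each equation has its own order, Kamocki \cite{K22} proved existence theorems, and Nda\"{\i}rou and Torres \cite{NT} gave a maximum principle. The application proposed at the end of \cite{NT} is the control of multi-order epidemic models. However, that paper assumes a bounded vector field, and this excludes even bilinear incidence. Removing the assumption by truncation requires an a priori bound, and the equations no longer add up to an equation for the total population.

A needle-like variation shows the difficulty. A unit flux of duration $\varepsilon$ changes the $i$-th compartment by about $\varepsilon^{\alpha_i}$, so a fast transfer from a higher order to a lower one delivers much more than it removes. The violation of mass balance by unequal orders was pointed out by Dokoumetzidis, Magin and Macheras \cite{DMM}; see \cite{Ang} for a different way of building fractional compartment models. We know of no earlier determination of how large this violation can become in nonlinear models. General global existence theorems for multi-order systems cover globally Lipschitz fields \cite{DST,DTT} and classes of cooperative fields \cite{TT}. Blow-up has been studied for Caputo systems with superlinear sources \cite{VM}.

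A parallel question has a long history for reaction--diffusion systems with control of mass, where unequal diffusion coefficients prevent one from adding the equations. Pierre and Schmitt \cite{PS} constructed examples of blow-up with variable coefficients, while quadratic systems are globally solvable; see Fellner, Morgan and Tang \cite{FMT} and the references there. Our use of partial sums of the equations is related to the intermediate sum conditions of Morgan \cite{Mor}. In contrast with that theory, there is no space variable here. All concentration takes place in time and is caused by memory.

Our aim is to determine exactly how much growth a control can extract from unequal orders. Let $1\ge\alpha_1\ge\dots\ge\alpha_n=:\alpha>0$, and put
\begin{equation}\label{Pi}
a_k=\frac{\alpha_k-\alpha_{k+1}}{\alpha},\quad
\Pi_k=\prod_{j=k}^{n-1}(1+a_j),\quad \Pi=\Pi_1,\quad
p_c=\frac{\Pi}{\Pi-1},\quad
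\gamma(p)=\frac{\Pi}{p-(p-1)\Pi},
\end{equation}
with $\Pi_n=1$, and $p_c=\infty$ if all orders coincide. We consider models with at most linear total production and with per capita loss rates of growth at most $p\ge1$. For $p<p_c$, the number $\gamma(p)$ is the exact worst-case exponent of the attainable population in terms of the initial one. All such models have global trajectories if and only if $p\le p_c$.

These numbers are not determined by the largest and the smallest order. Inserting a new intermediate order strictly increases $\Pi$. The controls that exploit this are built from needle-like variations nested on many scales, in which each compartment serves in turn as the reservoir for the next.

Section~\ref{sec:pre} contains the notation and a way of restarting a Caputo equation. In Section~\ref{sec:main} we prove the upper bounds (Theorem~\ref{upper}), their sharpness (Theorem~\ref{sharp}), and the consequences for optimal control (Theorem~\ref{pmp}). Section~\ref{sec:ex} gives examples, including an uncontrolled epidemic model that blows up. Section~\ref{sec:con} contains conclusions and open questions.

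\section{Preliminaries}\label{sec:pre}

We refer to \cite{SKM} for fractional calculus. We write $|x|=\sum_i|x_i|$ and $\R^n_+=[0,\infty)^n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{Definition}
For $\nu>0$, the Riemann--Liouville integral starting at $\tau$ is
\[
I^\nu_\tau g(t)=\frac1{\Gamma(\nu)}\int_\tau^t(t-s)^{\nu-1}g(s)\,ds .
\]
We put $I^0_\tau g=g$ and $I^\nu=I^\nu_0$. For $0<\nu\le1$ and locally bounded measurable $g$, the Caputo equation $\cD^\nu y=g$ means $y=y(0)+I^\nu g$.
\end{Definition}

We use freely the rule $I^\nu_\tau I^{\nu'}_\tau=I^{\nu+\nu'}_\tau$ and the bound $I^\nu_\tau1\le2(t-\tau)^\nu$. On a bounded interval, $I^\nu y\le CI^\alpha y$ whenever $y\ge0$ and $\nu\ge\alpha$.

\begin{Lemma}[Gronwall inequality \cite{YGD}]\label{gron}
If $y,b\ge0$ are bounded and measurable and $y\le b+CI^\alpha y$ on $[0,T]$, then $y\le b+C'I^\alpha b$, where $C'$ depends only on $C$, $\alpha$ and $T$.
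\end{Lemma}

\begin{Definition}
A continuous function $y\ge0$ on $[t_0,t_1]$ is extended to $(-\infty,t_0]$ by the constant $y(t_0)$. Its left maximal functions are
\[
\cM_Ry(t)=\sup_{r>R}\frac1r\int_{t-r}^ty(s)\,ds\quad(R\ge0),\qquad \cM=\cM_0 .
\]
\end{Definition}

For $R>0$ and $0<\nu<1$ we have $\max(R,\sigma)\ge R^\nu\sigma^{1-\nu}$, and therefore
\begin{equation}\label{avg}
\cM_Ry(t)\le y(t_0)+\int_{t_0}^t\frac{y(s)\,ds}{\max(R,t-s)}
\le y(t_0)+\Gamma(\nu)R^{-\nu}I^\nu_{t_0}y(t).
\end{equation}

The next lemma replaces the whole past of a non-negative solution by a single number. The kernel in its proof is the classical overshoot density of a stable subordinator \cite{Ber}.

\begin{Lemma}[Restart]\label{restart}
Let $0<\nu\le1$, let $g$ be bounded and measurable, and let $y=y(t_0)+I^\nu_{t_0}g\ge0$ on $[t_0,t_1]$. Then
\[
y(t)\le\cM y(\tau)+I^\nu_\tau g(t),\qquad t_0\le\tau\le t\le t_1 .
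\]
\end{Lemma}

\begin{proof}
If $\nu=1$ or $t=\tau$, this follows from $y(\tau)\le\cM y(\tau)$. Otherwise consider the probability density
\[
\mathcal P(s)=\frac{\sin\pi\nu}{\pi}\,\frac{(t-\tau)^\nu}{(\tau-s)^\nu(t-s)},\qquad s<\tau .
\]
For $\sigma<\tau$, the substitution $\xi=\frac{(\tau-s)(t-\sigma)}{(t-s)(\tau-\sigma)}$ and Euler's beta integral give
\[
\int_\sigma^\tau\mathcal P(s)(s-\sigma)^{\nu-1}ds=(t-\sigma)^{\nu-1}.
\]
By Fubini's theorem, $y(t)-I^\nu_\tau g(t)=\int_{-\infty}^\tau\mathcal Py$. Since $\mathcal P$ is increasing, it is a mixture of uniform densities on intervals $(\tau-r,\tau)$. Hence the last integral is at most $\cM y(\tau)$.
\end{proof}

A good restarting time is found by the rising sun argument of F.~Riesz \cite{Rie}.

\begin{Lemma}[Choice of the restarting time]\label{sun}
Let $z\ge0$ be continuous on $[t_0,t]$ and let $R>0$. There is $\tau\in[\max(t_0,t-R),t]$ with $\cM z(\tau)\le\cM_Rz(t)$.
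\end{Lemma}

\begin{proof}
The function $F(r)=\int_{t-r}^t(z(s)-\cM_Rz(t))\,ds$ vanishes at $0$ and is non-positive for $r\ge R$. So it attains its maximum over $[0,\infty)$ at some $r_0\le R$. The inequalities $F(r_0+r)\le F(r_0)$ give the required bound at $\tau=t-r_0$. If $\tau<t_0$, we replace it by $t_0$, which does not change $\cM z(\tau)$.
\end{proof}

\section{Main Results}\label{sec:main}

Fix $T>0$ and a non-empty compact set $\Omega\subset\R^m$. We study the problem
\begin{equation}\label{ocp}
\begin{gathered}
J[u]=\varphi(x(T))+\int_0^TL(t,x(t),u(t))\,dt\longrightarrow\max,\\
\cD^{\alpha_i}x_i=f_i(t,x,u),\quad i=1,\dots,n,\qquad x(0)=x^0\in\R^n_+,
\end{gathered}
\end{equation}
over measurable controls with values in $\Omega$. The functions $f$, $L$, $\varphi$ and their derivatives with respect to $x\in\R^n$ are continuous. We assume that there are $K\ge1$ and $p\ge1$ such that, for all $t\ge0$, $x\in\R^n_+$ and $u\in\Omega$:
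\begin{itemize}
\item[(H1)] $f_i(t,x,u)\ge-Kx_i(1+|x|)^p$ for every $i$;
\item[(H2)] $\sum_if_i(t,x,u)\le K(1+|x|)$.
\end{itemize}
Models with recruitment and natural mortality satisfy a stronger form of (H2), which we assume only when we say so:
\begin{itemize}
\item[(H3)] $\sum_if_i(t,x,u)\le K-|x|/K$.
\end{itemize}
Condition (H1) holds if $f$ is a polynomial in $x$ of degree at most $p+1$, with bounded coefficients, and $f_i\ge0$ on the face $x_i=0$ of $\R^n_+$. Thus bilinear models have $p=1$, and $1<p_c$ for all orders.

\subsection{Upper Bounds for the Trajectories}

\begin{Lemma}[Positivity]\label{pos}
Every control generates a unique maximal trajectory. It stays in $\R^n_+$, and it can cease to exist only by becoming unbounded.
\end{Lemma}

\begin{proof}
Solve the system with right-hand side $g=f(t,x^+,u)$, where $x^+$ is the componentwise positive part. Existence, uniqueness and continuation are standard for locally Lipschitz Volterra equations \cite[Chapter~12]{GLS}. On a compact interval of existence, (H1) gives $c>0$ with $g_i+cx_i\ge-cx_i^-$. By variation of constants,
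\[
x_i(t)=x_i^0E_{\alpha_i}(-ct^{\alpha_i})+\int_0^ts^{\alpha_i-1}E_{\alpha_i,\alpha_i}(-cs^{\alpha_i})\,(g_i+cx_i)(t-s)\,ds .
\]
Both Mittag-Leffler functions are non-negative and bounded on the negative axis \cite{GKMR}. Hence $x_i^-\le CI^\alpha x_i^-$, and $x_i^-=0$ by Lemma~\ref{gron}.
\end{proof}

The product $\Pi$ comes from the following estimate. For $Q\ge1$, put $R(Q)=(4nQ)^{-1/\alpha}$.

\begin{Lemma}[Cascade estimate]\label{casc}
Suppose that the orders are distinct. Let $1\le k\le n$, $1\le Q\le B$ and $0\le t_1-t_0\le R(Q)$. For $k\le i\le n$, let $y_i=m_i+I^{\alpha_i}_{t_0}g_i\ge0$ on $[t_0,t_1]$, where $g_i$ is bounded and measurable and $m_i\le BQ^{(\alpha_k-\alpha_i)/\alpha}$. Assume that, almost everywhere,
\begin{equation}\label{quad}
\sum_{i\ge j}g_i\le\Big(Q+\sum_{k\le i<j}y_i\Big)\Big(Q+\sum_{i\ge k}y_i\Big),\qquad k\le j\le n .
\end{equation}
Then $\sum_{i\ge k}y_i\le CB^{\Pi_k}$ on $[t_0,t_1]$, where $C$ depends only on the orders.
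\end{Lemma}

\begin{proof}
Let
\[
V=\sum_{i\ge k}I_{t_0}^{\alpha_k-\alpha_i}y_i=\sum_{i\ge k}I_{t_0}^{\alpha_k-\alpha_i}m_i+I_{t_0}^{\alpha_k}\sum_{i\ge k}g_i .
\]
We have $I^{\alpha_k}_{t_0}y_i\le I^{\alpha_i}_{t_0}V\le2R(Q)^\alpha\max V$. So \eqref{quad} with $j=k$ gives
\[
V\le2nB+2Q^2R(Q)^\alpha+2nQR(Q)^\alpha\max V\le3nB+\tfrac12\max V .
\]
Thus $y_k\le V\le6nB$, which settles the case $k=n$.

For $k<n$ we use downward induction. Put $Q'=7nB$, so that $Q+y_k\le Q'$. Fix $t\in[t_0,t_1]$ and let $z=\sum_{i>k}(Q')^{-(\alpha_k-\alpha_i)/\alpha}y_i$. By \eqref{avg} and the bound on $V$, we have $\cM_{R(Q')}z(t)\le CB$. Lemma~\ref{sun} gives $\tau\in[t_0,t]$ with $t-\tau\le R(Q')$ and
\[
\cM y_i(\tau)\le CB\,(Q')^{(\alpha_k-\alpha_i)/\alpha}\le B'(Q')^{(\alpha_{k+1}-\alpha_i)/\alpha}\qquad(i>k),
\]
where $B'=C(Q')^{1+a_k}\ge Q'$. By Lemma~\ref{restart}, the functions $\cM y_i(\tau)+I^{\alpha_i}_\tau g_i$, $i>k$, dominate the $y_i$ on $[\tau,t]$. They therefore satisfy the hypotheses with $(k+1,Q',B')$ in place of $(k,Q,B)$. We conclude that $\sum_{i>k}y_i(t)\le C(B')^{\Pi_{k+1}}\le CB^{\Pi_k}$.
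\end{proof}

\begin{Theorem}[Upper bounds]\label{upper}
Assume {\rm(H1)}, {\rm(H2)} and $p\le p_c$. Let $A\ge1$ and $|x^0|\le A$. Then every control generates a trajectory on the whole of $[0,T]$, and $|x(t)|$ is bounded by a constant depending only on $A$, $K$, $p$, $T$ and the orders. If $p<p_c$, then
\begin{equation}\label{poly}
|x(t)|\le CA^{\gamma(p)},\qquad0\le t\le T,
\end{equation}
where $C$ depends only on $K$, $p$, $T$ and the orders. Under {\rm(H3)}, both constants can be chosen independent of $T$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{pos}, it suffices to prove the bounds on any compact interval of existence $[0,T_1]\subset[0,T]$. Put $g_i(t)=f_i(t,x(t),u(t))$. By (H1) and (H2),
\begin{equation}\label{sums}
\sum_ig_i\le K(1+|x|),\qquad
\sum_{i\ge j}g_i\le K\Big(1+\sum_{i<j}x_i\Big)(1+|x|)^p\quad(1\le j\le n).
\end{equation}
Steps 1--3 use only \eqref{sums} and the relations $x_i=x_i^0+I^{\alpha_i}g_i\ge0$. Adding together the components of equal order preserves these properties and the value of $\Pi$. In those steps we may thus assume that the orders are distinct.

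\emph{Step 1: a substitute for the total population.} The function $V=\sum_iI^{\alpha_1-\alpha_i}x_i$ satisfies $V\le CA+K\sum_iI^{\alpha_1}x_i\le CA+CI^\alpha V$. By Lemma~\ref{gron},
\begin{equation}\label{V}
x_1\le V\le CA .
\end{equation}
If there is only one order, this is \eqref{poly}. In Steps 2 and 3 we suppose $n\ge2$.

\emph{Step 2: the case $p<p_c$.} Let $M=1+\max_{[0,T_1]}|x|$ and $\kappa=KM^{p-1}$. Fix $t$, and apply Lemma~\ref{sun} to $z=\sum_i\kappa^{-(\alpha_1-\alpha_i)/\alpha}x_i$ with $R=R(\kappa)$. By \eqref{avg} and \eqref{V}, the resulting time $\tau$ satisfies $\cM x_i(\tau)\le CA\kappa^{(\alpha_1-\alpha_i)/\alpha}$. Put
\begin{equation}\label{maj}
y_i=\kappa\big(\cM x_i(\tau)+I^{\alpha_i}_\tau g_i\big)\ge\kappa x_i\quad\text{on }[\tau,t].
\end{equation}
By \eqref{sums}, these functions satisfy the hypotheses of Lemma~\ref{casc} with $k=1$, $Q=\kappa$ and $B=C\kappa A$. Hence $\kappa|x(t)|\le C(\kappa A)^\Pi$. Maximizing over $t$ gives $M^p\le C(M^{p-1}A)^\Pi$, which is \eqref{poly}.

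\emph{Step 3: the case $p=p_c$.} In this step constants may depend on $A$. As in $\varepsilon$-regularity arguments, we look for one scale at which the solution is small. Fix $t$ and put $\Psi(R)=\sum_{i\ge2}R^{\alpha_1-\alpha_i}\cM_Rx_i(t)$. Since
\[
\int_0^\infty\frac{R^{\nu-1}\,dR}{\max(R,\sigma)}=\frac{\sigma^{\nu-1}}{\nu(1-\nu)}\qquad(0<\nu<1),
\]
the first inequality of \eqref{avg}, together with \eqref{V}, gives $\int_0^1\Psi(R)\,dR/R\le C_1$. So for each $\varepsilon\in(0,1)$ there is $R\in[\varepsilon e^{-2C_1/\varepsilon},\varepsilon]$ with $\Psi(R)\le\varepsilon$. Lemma~\ref{sun} then gives $\tau\in[\max(0,t-R),t]$ with
\[
\cM x_i(\tau)\le\varepsilon R^{-(\alpha_1-\alpha_i)}\qquad(i\ge2).
\]

By \eqref{V}, we have $1+x_1\le C_0$. Define $Q$, $\kappa$ and $M$ by
\[
(4nQ)^{-1/\alpha}=R,\qquad\kappa=Q/C_0,\qquad KM^{p-1}=\kappa .
\]
Then $Q\ge\varepsilon^{-\alpha}/(4n)$, so $Q\ge1$ for small $\varepsilon$. Since $p/(p-1)=\Pi$, we also have $\kappa M=cQ^\Pi$.

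Let $s\in[\tau,t]$ be such that $1+|x|\le M$ on $[\tau,s)$. The choice $s=\tau$ is allowed. As $\kappa(1+x_1)\le Q$, the functions \eqref{maj} with $i\ge2$ satisfy the hypotheses of Lemma~\ref{casc} on $[\tau,s]$, with $k=2$ and $B=Q+C\varepsilon Q^{1+a_1}$. Consequently,
\[
\kappa(1+|x(s)|)\le Q+CB^{\Pi_2}\le C(Q^{-a_1}+\varepsilon)^{\Pi_2}Q^\Pi\le\tfrac12\kappa M,
\]
provided that $\varepsilon$ is small enough. This choice of $\varepsilon$ is independent of $t$, $T_1$ and the control. By continuity, $1+|x|\le M$ on all of $[\tau,t]$. The lower bound on $R$ bounds $M$ from above, as required.

\emph{Step 4: independence of $T$.} Assume (H3). Put $\ell=(16nK)^{1/\alpha}$ and $\Theta=\sup_{t\le T_1}\ell^{-1}\int_{t-\ell}^t|x|$, so that $\cM_\ell|x|\le2\Theta$. Given $t\in[0,T_1]$, Lemma~\ref{sun} provides $\tau\in[(t-2\ell)^+,(t-\ell)^+]$ with $\cM|x|(\tau)\le2\Theta$. By Lemma~\ref{restart}, $2\Theta+I^{\alpha_i}_\tau g_i\ge0$. Applying $I_\tau^{1-\alpha_i}$ gives $\int_\tau^tg_i\ge-8\Theta\ell^{1-\alpha}$. Summing over $i$ and using (H3), we obtain
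\[
\frac1\ell\int_{t-\ell}^t|x|\le A+\frac1\ell\int_\tau^t|x|\le A+2K^2+8nK\ell^{-\alpha}\Theta=A+2K^2+\frac\Theta2 .
\]
Hence $\Theta\le2A+4K^2$.

Now choose instead $\tau\in[(t-\ell)^+,t]$ with $\cM|x|(\tau)\le2\Theta$. The majorants $\cM x_i(\tau)+I^{\alpha_i}_\tau g_i$ of the $x_i$ satisfy \eqref{sums}, and their initial values add up to at most $2n\Theta$. Steps 1--3, with horizon $\ell$, bound them on $[\tau,t]$.
\end{proof}

\subsection{Nested Needle-like Variations and Sharpness}

In this subsection $n\ge2$ and the orders are distinct. We put $\beta_i=\alpha_i-\alpha$, so that $1>\beta_1>\dots>\beta_n=0$.

The plan is to build $x_n$ as a sum of bumps on nested needles. A needle of type $k$ draws on the compartment $k$ and fills the compartments $i>k$. The rate needed for this transfer is available only where $x_n$ is very high. We therefore move the outflow onto finer needles, which draw on the compartments that are being filled.

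\paragraph{One layer of needles.}
Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac18,\frac78]$. For $i<n$,
\begin{equation}\label{psi}
I^{\beta_i}\psi(t)\ge c\,t^{\beta_i-1}\qquad(t\ge\tfrac14).
\end{equation}
Let $Z_k=[\frac38-\frac k{8n},\frac58+\frac k{8n}]$ for $1\le k\le n$. These intervals increase to $Z_n=[\frac14,\frac34]$, and $|Z_k|\ge\frac14$.

For $k<n$, divide $Z_k$ into equal \emph{cells} of length $d_k$. The \emph{needle} of a cell is its rightmost closed subinterval of length $\rho_k=d_k^{1/(1-\beta_k)}$. Put $\eta_k=d_k/\rho_k=\rho_k^{-\beta_k}$. The numbers $d_k$ will be chosen later, always so small that
\begin{equation}\label{small}
d_k\le\tfrac1{32},\qquad\eta_k\ge4,\qquad\rho_k^\alpha\le\tfrac1{16}.
\end{equation}
Until the end of the proof of Proposition~\ref{build}, the constants $c$, $C$, $C_*$ depend only on $\psi$ and the orders.

\begin{Lemma}[Concentration on needles]\label{cell}
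Let $0<\nu\le1$. Let $\mu\ge0$ be bounded, be supported in the needles of $Z_k$, and have integral $d_k$ over each cell. Suppose that $I^\nu(\mu\one_\Delta)\le\omega$ for each cell $\Delta$. Then $e=I^\nu(\mu-\one_{Z_k})$ vanishes on $[0,\frac14]$ and satisfies
\[
-4d_k^\nu\le e(t)\le2\omega\quad(t\ge0),\qquad
0\le e(t)\le Cd_k\,t^{\nu-2}\quad(t\ge\tfrac78).
\]
\end{Lemma}

\begin{proof}
The kernel $b(s)=(t-s)^{\nu-1}/\Gamma(\nu)$ is non-decreasing for $s<t$. If $\Delta$ and $\Delta'$ are consecutive cells, in this order, to the left of $t$, then $\int_\Delta b\mu\le\int_{\Delta'}b$ and $\int_{\Delta'}b\mu\ge\int_\Delta b$. Summing either inequality leaves at most two cells uncompensated. This proves the first pair of bounds.

Let $t\ge\frac78$. The function $\mu-\one_{Z_k}$ has mean zero on each cell, and $0\le b'\le Ct^{\nu-2}$ on $Z_k$. This gives the upper bound. On a cell $\Delta$ with right endpoint $s_1$, we have $m\le b'\le2m$ for some $m\ge0$, because $(1+8d_k)^2\le2$. Hence
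\[
\int_\Delta(b(s_1)-b)\mu\le2m\rho_kd_k\le\tfrac12md_k^2\le\int_\Delta(b(s_1)-b),
\]
so each cell contributes a non-negative amount to $e(t)$.
\end{proof}

\paragraph{Words.}
A \emph{word} is a finite sequence $w=k_1\cdots k_m$ of letters from $\{1,\dots,n-1\}$. Its length is $|w|=m$, and its last letter is $\operatorname{last}(w)$, with $\operatorname{last}(\emptyset)=0$.

For an interval $\Delta$ and a function $\phi$, let $\phi_\Delta(t)=\phi((t-\min\Delta)/|\Delta|)$. We transfer subsets of $[0,1]$ to $\Delta$ by the same affine change of variable. Let $\mathcal I_\emptyset=\{[0,1]\}$, and let $\mathcal I_{wk}$ consist of the needles of $Z_k$ transferred to each interval of $\mathcal I_w$. The intervals of $\mathcal I_w$ are disjoint and have length $r_w=\rho_{k_1}\cdots\rho_{k_m}$. Let $P_w$ and $Z_{w,k}$ be the unions of the copies of $[\frac18,\frac78]$ and of $Z_k$ in these intervals. For $w\ne\emptyset$ put
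\begin{equation}\label{mu}
\mu_w=\frac{|Z_{k_1}|}{|P_w|}\one_{P_w}\le4^{|w|}\eta_{k_1}\cdots\eta_{k_m}.
\end{equation}
The inequality follows from $|P_w|=\frac34\prod_l(|Z_{k_l}|/\eta_{k_l})$. The function $\mu_w$ has integral $d_{k_1}$ over each cell of $Z_{k_1}$.

\begin{Lemma}[Domination by the parent bump]\label{dom}
There is $C_*\ge4$ with the following properties.
\begin{itemize}
\item[(a)] If $i\le k<n$, then $I^{\beta_i}\big(\eta_k\sum_{\Delta\in\mathcal I_k}\psi_\Delta\big)\le C_*I^{\beta_i}\psi$.
\item[(b)] If the word $w$ begins with $i+1$ and all its letters exceed $i$, then
\[
I^{\alpha_i}(\mu_w-\one_{Z_{i+1}})\le C_*d_{i+1}^\alpha I^{\beta_i}\psi,\qquad
I^{\alpha}(\mu_w-\one_{Z_{i+1}})\ge-C_*d_{i+1}^\alpha\psi .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
For (a), apply Lemma~\ref{cell} to $\mu=\eta_k\sum_{\Delta\in\mathcal I_k}\one_\Delta$ with $\nu=\beta_i$. We may take $\omega=2\eta_k\rho_k^{\beta_i}\le2$. Now use $\one_{Z_k}\le\psi$ and \eqref{psi}.

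For (b), put $N(v)=\sup_tI^{\alpha_i}\one_{P_v}(t)/|P_v|$ for the words $v$ whose letters all exceed $i$. Let $k>i$. On each needle of $Z_k$, the function $\mu_{kv}$ is a copy of $\eta_k\one_{P_v}/|P_v|$. So Lemma~\ref{cell} applies to it with $\nu=\alpha_i$ and
\[
\omega=\eta_k\rho_k^{\alpha_i}N(v)\le\rho_k^\alpha N(v).
\]
In particular, $N(kv)\le4(2+2\omega)\le8+N(v)/2$ by \eqref{small}. Since $N(\emptyset)\le3$, induction gives $N\le16$. Thus $\omega\le16d_{i+1}^\alpha$ for $\mu_w$, and the first inequality follows from Lemma~\ref{cell} and \eqref{psi}. The second follows from the lower bounds of Lemma~\ref{cell} with $\nu=\alpha$, since $\psi=1$ on $[\frac14,\frac78]$.
\end{proof}

\paragraph{Admissible words.}
Fix $A\ge1$ and $q\in[1,p_c]$. Define the \emph{height} of $w=k_1\cdots k_m$ and a sequence of thresholds by
\[
h_w=A\,\eta_{k_1}\cdots\eta_{k_m},\qquad\theta_k=\alpha_k-\alpha\Pi_k(1-1/q)\quad(1\le k\le n).
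\]
Since $\Pi(1-1/q)\le1$, we have $\theta_n=\alpha/q$ and
\begin{equation}\label{theta}
\theta_k-\theta_{k+1}=\alpha a_k\big(1-\Pi_{k+1}(1-\tfrac1q)\big)>0,\qquad
\theta_k-\beta_k=\alpha\big(1-\Pi_k(1-\tfrac1q)\big)\ge0 .
\end{equation}
The last inequality is strict, except when $k=1$ and $q=p_c$.

Let $W$ be the smallest set of words that contains $\emptyset$ and contains $vk$ whenever $k<n$ and $v$ belongs to
\[
W_k:=\{v\in W:\ \operatorname{last}(v)\le k,\ h_vr_v^{\theta_k}\ge1\}.
\]
The words of $W$ are non-decreasing, and $W_1\subset\dots\subset W_{n-1}$ by \eqref{theta}. Appending $k$ multiplies $h_vr_v^{\theta_k}$ by $\rho_k^{\theta_k-\beta_k}$. If $\theta_k>\beta_k$, the letter $k$ can therefore be appended to a given word only finitely many times.

Let $v\in W$, $\operatorname{last}(v)\le j$ and $\theta_j>\beta_j$. We define $v^{[j]}\in W$ by appending $j$ to $v$ as often as possible, then $j+1$ as often as possible, and so on up to $n-1$. In particular, $v^{[n]}=v$.

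\begin{Lemma}[Available height]\label{height}
If $v\in W_i$ and $\bar v=v^{[i+1]}$, then
\begin{equation}\label{rate}
r_v^{-\alpha_i}\le h_vh_{\bar v}^{\,q-1},\qquad r_v^{-\alpha}\le h_v^{\,q}.
\end{equation}
If $q<p_c$, then $W$ is finite and contains a word of height at least $A^{\gamma(q)}$.
\end{Lemma}

\begin{proof}
Whenever $\theta_k>\beta_k$, put $\gamma_k=\Pi_k/(q-(q-1)\Pi_k)$ and $\mathcal E_k(w)=(h_wr_w^{\beta_k})^{\gamma_k}$. The numbers $\gamma_k$ decrease to $\gamma_n=1$, so $\mathcal E_n(w)=h_w$. Direct calculation gives
\begin{equation}\label{ident}
\gamma_k(\theta_k-\beta_k)=\alpha\Pi_k/q,\qquad\gamma_{k+1}(\theta_k-\beta_{k+1})=\alpha\Pi_k/q,
\end{equation}
where the second identity holds for every $k<n$. It follows that
\[
\mathcal E_k(w)/\mathcal E_{k+1}(w)=(h_wr_w^{\theta_k})^{\gamma_k-\gamma_{k+1}}.
\]
Appending $k$ leaves $\mathcal E_k$ unchanged. Once $k$ can no longer be appended, we have $\mathcal E_k\le\mathcal E_{k+1}$. Hence the height of $v^{[j]}$ is at least $\mathcal E_j(v)$.

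For $v\in W_i$, this and \eqref{ident} give $h_{\bar v}\ge r_v^{-\alpha\Pi_i/q}$, so $h_{\bar v}^{q-1}\ge r_v^{\theta_i-\alpha_i}$. Together with $h_v\ge r_v^{-\theta_i}\ge r_v^{-\alpha/q}$, this proves \eqref{rate}. If $q<p_c$, no letter can be repeated indefinitely, so $W$ is finite. Moreover, $\emptyset^{[1]}$ has height at least $\mathcal E_1(\emptyset)=A^{\gamma(q)}$.
\end{proof}

\begin{Proposition}[Construction of the fluxes]\label{build}
Let $1\le q\le p_c$ and $\tilde p>q$. There is a constant $U$ with the following property. For every $A\ge1$ there exist $t_*\in(0,1]$ and locally bounded measurable functions $g_1,\dots,g_n$ on $[0,t_*)$ such that the functions $x_i=3A+I^{\alpha_i}g_i$ are positive and
\begin{equation}\label{constr}
\sum_ig_i=0,\qquad-Ux_ix_n^{\tilde p}\le g_i\le Ux_n^{\tilde p+1}\quad(i<n).
\end{equation}
If $q<p_c$, then $x_n(t)\ge\frac12A^{q\gamma(q)/\tilde p}$ for some $t<t_*$. If $q=p_c$, then $t_*<1$ and $x_n(t)\to\infty$ as $t\uparrow t_*$.
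\end{Proposition}

\begin{proof}
Put $\delta=1/(4n^2C_*)$. In addition to \eqref{small}, we require $\eta_k^{\tilde p-q}\ge4\delta^{-\tilde p}$ for all $k$. Then, for every word $w$,
\begin{equation}\label{slack}
4^{|w|}h_w^{\,q}\le(\delta^{|w|}h_w)^{\tilde p}.
\end{equation}
For $w\in W$, define
\[
X_w=\delta^{|w|}h_w\sum_{\Delta\in\mathcal I_w}\psi_\Delta,\qquad
Y_w=I^{1-\alpha}X_w',\qquad
\Phi_w=\delta^{|w|}h_wr_w^{-\alpha}.
\]
Thus $I^{\alpha_i}Y_w=I^{\beta_i}X_w$. Put $S_i=\sum_{w\in W}I^{\beta_i}X_w$. All sums over words below are taken within $W$.

If $q<p_c$, take $t_*=1$. If $q=p_c$, all the words $1^m=1\cdots1$ belong to $W$. The leftmost intervals of the families $\mathcal I_{1^m}$ are then nested, and we let $t_*\in(0,1)$ be their common point. Only finitely many words of $W$ do not begin with $1^m$. In both cases, therefore, every sum below has only finitely many non-zero terms on each compact subset of $[0,t_*)$.

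\emph{Step 1: the main fluxes.} Let
\[
\bar g_i=\sum_{1\le\operatorname{last}(w)<i}Y_w-(n-i)\sum_{\operatorname{last}(w)=i}Y_w .
\]
Then $\sum_i\bar g_i=0$. By Lemma~\ref{dom}(a) and scaling, $I^{\beta_i}X_{wk}\le C_*\delta\,I^{\beta_i}X_w$ for $k\ge i$. Also $I^{\beta_i}X_\emptyset\le2A$ on $[0,1]$. Hence, for all $i\le n$,
\begin{equation}\label{mainlow}
3A+I^{\alpha_i}\bar g_i\ge A+S_i-n\sum_{\operatorname{last}(w)\ge i}I^{\beta_i}X_w\ge A+(1-n^2C_*\delta)S_i=A+\tfrac34S_i .
\end{equation}

\emph{Step 2: their size.} We claim that, for $i<n$,
\begin{equation}\label{size}
|\bar g_i|\le G_i\Big(A+\sum_{v\in W_i}\Phi_v\one_{Z_{v,i+1}}\Big),
\end{equation}
where $G_i$ depends on $d_1,\dots,d_i$, but not on $A$ or on the later $d_k$.

Fix $t$ and a non-empty $w\in W$ with $\operatorname{last}(w)\le i$. Let $v$ be the longest proper prefix of $w$ with $t\in Z_{v,i+1}$, and let $v=\emptyset$ if there is none. Let $v'=vk$ be the next prefix of $w$. Then $v\in W_k\subset W_i$. We use Marchaud's formula
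\[
Y_w(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{X_w(t)-X_w(t-s)}{s^{1+\alpha}}\,ds .
\]
If $v'=w$, the numerator is at most $C\delta^{|w|}h_w\min(1,s/r_w)$ in absolute value. If $v'\ne w$, then $t\notin Z_{v',i+1}$, whereas $X_w$ is supported in $Z_{v',i}$. So $t$ is at distance at least $r_{v'}/(8n)$ from this support. Moreover, the integral of $X_w$ over each interval of $\mathcal I_{v'}$ is at most $\delta^{|w|}h_{v'}r_{v'}$. In both cases,
\[
|Y_w(t)|\le C\delta^{|w|}h_{v'}r_{v'}^{-\alpha}=C\rho_k^{-\alpha_k}\delta^{|w|-|v|}\Phi_v .
\]
Summing over $w$ proves \eqref{size}, since $\sum_{m\ge1}(n\delta)^m\le1$ and $\Phi_\emptyset=A$.

We can now fix $d_1,d_2,\dots,d_{n-1}$, in this order, so that the previous requirements hold and
\begin{equation}\label{order}
C_*G_i\,d_{i+1}^\alpha\le\frac1{4n}\qquad(i\le n-2).
\end{equation}
This choice does not depend on $A$.

\emph{Step 3: moving the outflow onto finer needles.} Let $v\in W_i$ and $\bar v=v^{[i+1]}$. If $i\le n-2$, then $v\in W_{i+1}$, so $\bar v=vw$ for a word $w$ as in Lemma~\ref{dom}(b). In this case put $\mu_{v,i}=\sum_{\Delta\in\mathcal I_v}(\mu_w)_\Delta$. If $i=n-1$, put $\mu_{v,i}=\one_{Z_{v,n}}$. In both cases $\mu_{v,i}$ vanishes outside $P_{\bar v}\cap Z_{v,i+1}$ and, by \eqref{mu},
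\begin{equation}\label{muv}
0\le\mu_{v,i}\le4^{|\bar v|}h_{\bar v}/h_v .
\end{equation}
Define
\[
g_i=\bar g_i-G_i\sum_{v\in W_i}\Phi_v\big(\mu_{v,i}-\one_{Z_{v,i+1}}\big)\quad(i<n),\qquad g_n=-\sum_{i<n}g_i .
\]
The correction vanishes for $i=n-1$. For $i\le n-2$, Lemma~\ref{dom}(b), scaling and \eqref{order} show that the term indexed by $(v,i)$ lowers $x_i$ by at most $I^{\beta_i}X_v/(4n)$, and lowers $x_n$ by at most $X_v/(4n)$. By \eqref{mainlow},
\begin{equation}\label{low}
x_i\ge A+\tfrac12S_i\qquad(1\le i\le n).
\end{equation}
In particular, \eqref{slack} gives
\begin{equation}\label{plateau}
(2x_n)^{\tilde p}\ge4^{|w|}h_w^{\,q}\quad\text{on }P_w\cap[0,t_*),\qquad w\in W .
\end{equation}

\emph{Step 4: the constraints.} By \eqref{size}, for $i<n$,
\[
-G_i\Big(A+\sum_{v\in W_i}\Phi_v\mu_{v,i}\Big)\le g_i\le G_i\Big(A+2\sum_{v\in W_i}\Phi_v\one_{Z_{v,i+1}}\Big).
\]
On $Z_{v,i+1}$ we have $\Phi_v=r_v^{-\alpha}X_v$ and, by \eqref{psi}, $\Phi_v\le Cr_v^{-\alpha_i}I^{\beta_i}X_v$. Using \eqref{rate}, \eqref{muv} and \eqref{plateau}, we obtain
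\[
\Phi_v\mu_{v,i}\le C\,4^{|\bar v|}h_{\bar v}^{\,q}\,\one_{P_{\bar v}}\,I^{\beta_i}X_v\le C(2x_n)^{\tilde p}I^{\beta_i}X_v,
\qquad
\Phi_v\one_{Z_{v,i+1}}\le(2x_n)^{\tilde p}X_v .
\]
Summing over $v$ and using \eqref{low}, which also gives $x_n\ge1$, proves \eqref{constr} with $U$ independent of $A$.

If $q<p_c$, the lower bound for $x_n$ follows from \eqref{plateau} and Lemma~\ref{height}. If $q=p_c$, then $t_*$ is an interior point of $P_{1^m}$ for every $m$. So \eqref{plateau} shows that $x_n(t)\to\infty$ as $t\uparrow t_*$.
\end{proof}

We apply the construction to the network
\begin{equation}\label{star}
\begin{aligned}
\cD^{\alpha_i}x_i&=x_n^p\,(u_i^{\rm in}x_n-u_i^{\rm out}x_i),\qquad i<n,\\
\cD^{\alpha_n}x_n&=x_n^p\sum_{i<n}(u_i^{\rm out}x_i-u_i^{\rm in}x_n),
\end{aligned}
\qquad u_i^{\rm in},u_i^{\rm out}\in[0,1],
\end{equation}
where $x_n^p$ is extended as an odd function. The right-hand sides add up to zero, and (H1) holds with $K=n$. For integer $p$, they describe the mass action reactions $\mathsf X_i+p\mathsf X_n\rightleftharpoons(p+1)\mathsf X_n$ with controlled rate constants. Let $\mathcal V(A)$ be the supremum of $x_n(T)$ over the trajectories of \eqref{star} that start at $(A,\dots,A)$ and exist on $[0,T]$.

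\begin{Theorem}[Exact growth of the optimal value]\label{sharp}
Let $n\ge2$, $1\ge\alpha_1>\dots>\alpha_n>0$, $p\ge1$ and $T>0$.
\begin{itemize}
\item[(i)] If $p<p_c$, then $\log\mathcal V(A)/\log A\to\gamma(p)$ as $A\to\infty$.
\item[(ii)] If $p=p_c$, then $\mathcal V(A)$ is finite for every $A$, but $\log\mathcal V(A)/\log A\to\infty$.
\item[(iii)] If $p>p_c$, then for every sufficiently large $A$ we have $\mathcal V(A)=\infty$, and some control drives $x_n$ to infinity before time $T$.
\end{itemize}
\end{Theorem}

\begin{proof}
The upper bound in (i) and the finiteness in (ii) follow from Theorem~\ref{upper}.

For the lower bounds we first turn fluxes into controls. Suppose that the functions of Proposition~\ref{build} satisfy \eqref{constr} on an initial interval, with $p$ in place of $\tilde p$ and a constant $U'$ in place of $U$. Put $\sigma=\min(1,T)$, $\Lambda=(U'/\sigma)^{1/p}$ and $\hat g_i(t)=\Lambda\sigma^{-\alpha}g_i(t/\sigma)$. For any $\hat A\ge3\Lambda A$,
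\[
\hat x_i(t):=\hat A+I^{\alpha_i}\hat g_i(t)\ge\Lambda\sigma^{\beta_i}x_i(t/\sigma).
\]
Since $\sigma^{\alpha_i}\ge\sigma$, it follows that $-\hat x_i\hat x_n^p\le\hat g_i\le\hat x_n^{p+1}$ for $i<n$. Therefore $\hat x$ solves \eqref{star} with the admissible controls
\[
u_i^{\rm in}=\hat g_i^+/\hat x_n^{p+1},\qquad u_i^{\rm out}=\hat g_i^-/(\hat x_i\hat x_n^p).
\]
We may assume $U'\ge1$, so that $\hat x_n(t)\ge x_n(t/\sigma)$. An initial period of zero control only translates the trajectory in time. Hence every value taken by $\hat x_n$ is a lower bound for $\mathcal V(\hat A)$.

For (iii), take $q=p_c$, $\tilde p=p$ and $A=1$ in Proposition~\ref{build}.

For (ii), take $q<p_c$ and $\tilde p=p_c$. This gives $\mathcal V(CA)\ge\frac12A^{q\gamma(q)/p_c}$ for all $A\ge1$, where $C$ depends on $q$. Now $\gamma(q)\to\infty$ as $q\uparrow p_c$.

For (i), take $q=p$ and $\tilde p=p+\varepsilon$, and let $M=\frac12A^{p\gamma(p)/(p+\varepsilon)}$. Since $\gamma(p)>1$, we have $M>3A$ for small $\varepsilon$ and large $A$. Up to the first time at which $x_n=M$, the constraints hold with exponent $p$ and $U'=UM^\varepsilon$. Thus
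\[
\mathcal V\big(C_\varepsilon A^{1+\varepsilon\gamma(p)}\big)\ge\tfrac12A^{p\gamma(p)/(p+\varepsilon)}
\]
for all large $A$. Let $A\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Repeated orders are covered by adding inert compartments to \eqref{star}. So, for any orders in $(0,1]$, all systems satisfying (H1) and (H2) have global trajectories if and only if $p\le p_c$.

\subsection{Pontryagin's Maximum Principle for Problem \eqref{ocp}}

By Theorem~\ref{upper}, the conditions of \cite{NT} hold for compartmental models without any boundedness assumption on the data. The remaining arguments are standard, and we include them for completeness. Let $H(t,x,u,\lambda)=L(t,x,u)+\lambda\cdot f(t,x,u)$.

\begin{Theorem}[Existence and maximum principle]\label{pmp}
Assume {\rm(H1)}, {\rm(H2)} and $p\le p_c$. Then the supremum in \eqref{ocp} is finite. It is attained if the sets
\[
\{(f(t,x,u),z):\ u\in\Omega,\ z\le L(t,x,u)\}
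\]
are convex for all $t\in[0,T]$ and $x\in\R^n_+$. With or without convexity, every optimal pair $(x^*,u^*)$ satisfies
\[
H(t,x^*(t),u^*(t),\lambda(t))=\max_{v\in\Omega}H(t,x^*(t),v,\lambda(t))\quad\text{for almost every }t,
\]
where $\lambda\in L^1([0,T],\R^n)$ solves
\begin{equation}\label{adj}
\lambda_i(t)=\frac{(T-t)^{\alpha_i-1}}{\Gamma(\alpha_i)}\,\partial_i\varphi(x^*(T))
+\int_t^T\frac{(s-t)^{\alpha_i-1}}{\Gamma(\alpha_i)}\,\partial_{x_i}H(s,x^*(s),u^*(s),\lambda(s))\,ds .
\end{equation}
\end{Theorem}

Equation \eqref{adj} is the integral form of the adjoint system together with the transversality condition.

\begin{proof}
By Theorem~\ref{upper}, all trajectories lie in one ball. So $J$ is bounded, and the trajectories are uniformly H\"older continuous. Along a suitable maximizing sequence $u_j$, the trajectories converge uniformly to some $x$, and $(f,L)(t,x(t),u_j(t))$ converges weakly in $L^2$ to some $(g,z)$. Then $x_i=x_i^0+I^{\alpha_i}g_i$. Under the convexity assumption, Mazur's lemma places $(g(t),z(t))$ in the closed convex set attached to $(t,x(t))$ for almost every $t$. Filippov's selection lemma \cite{Ces} gives a control $u$ with $g=f(t,x,u)$ and $z\le L(t,x,u)$. This control is optimal.

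Now let $(x^*,u^*)$ be optimal. The linear equation \eqref{adj} has bounded coefficients, and its Neumann series gives a solution with $|\lambda(t)|\le C(T-t)^{\alpha-1}$. Replace $u^*$ by $v\in\Omega$ on $E=[\tau,\tau+\varepsilon]\subset[0,T)$. Let $(x,u)$ be the new pair, and put $\zeta=x-x^*$. Lemma~\ref{gron} gives $|\zeta|\le CI^\alpha\one_E$. Hence, for fixed $\tau$,
\[
\|\zeta\|_\infty=O(\varepsilon^\alpha),\qquad|\zeta(T)|+\int_0^T(1+|\lambda|)|\zeta|\,dt=O(\varepsilon).
\]
By \eqref{adj} and Fubini's theorem,
\[
\int_0^T\lambda\cdot\big(f(t,x,u)-f(t,x^*,u^*)\big)dt=\nabla\varphi(x^*(T))\cdot\zeta(T)+\int_0^T\partial_xH(t,x^*,u^*,\lambda)\cdot\zeta\,dt .
\]
A first-order expansion in $x$ now yields
\[
0\ge J[u]-J[u^*]=\int_E\big(H(t,x^*,v,\lambda)-H(t,x^*,u^*,\lambda)\big)dt+o(\varepsilon).
\]
We let $v$ run through a countable dense subset of $\Omega$, take a common Lebesgue point $\tau$ of the integrands, divide by $\varepsilon$, and let $\varepsilon\to0$.
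\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\paragraph{Bilinear and cubic models.}
For $p=1$, Theorems~\ref{upper} and~\ref{pmp} hold for all orders and any number of compartments. This covers the usual SIR, SEIR and SIRS models with bilinear incidence and bounded vaccination or treatment rates. The worst-case exponent in the class $p=1$ is $\gamma(1)=\Pi$.

For cubic models, $p=2$ and the condition $p\le p_c$ reads $\Pi\le2$. Take the orders $0.95$, $0.75$ and $0.5$. Any two of them give $\Pi\le1.9$. So a cubic model that satisfies (H1) and (H2) and uses only two of these orders has global trajectories. All three together give $\Pi=1.4\times1.5=2.1$, and \eqref{star} can be driven to blow-up.

In general,
\[
\alpha_1/\alpha_n\le\Pi\le\exp(\alpha_1/\alpha_n-1),
\]
and equally spaced orders approach the upper bound as $n\to\infty$. Hence $\alpha_1/\alpha_n\le1+\ln2$ guarantees global trajectories for all such cubic models, and no larger constant does so for every $n$.

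\paragraph{An epidemic model that blows up without control.}
Consider the susceptible and infected classes of an SIR model with the nonlinear incidence of \cite{LLI}:
\[
\cD^{\alpha_1}x_1=-x_1x_2^p,\qquad\cD^{\alpha_2}x_2=x_1x_2^p-x_2,\qquad\alpha_1>\alpha_2=\alpha .
\]
Here $p_c=\alpha_1/\beta$, where $\beta=\alpha_1-\alpha_2$. For $1\le p\le p_c$, all solutions with non-negative data are global, by Theorem~\ref{upper}. We show that for $p>p_c$ the solution with $x(0)=(4,A)$ blows up when $A$ is large.

Put $\xi=\alpha/(p-1)$. The condition $p>p_c$ means that $\xi<\beta$. Let $[0,t_1]$ be an interval of existence on which $x_1\ge2$ and $x_2\ge1$. On it, $x_2\ge A+I^\alpha x_2^p$. For $0<r\le t_1/2$ and $t_1-2r\le t\le t_1$, put
\[
z(t)=\frac{(2r)^{\alpha-1}}{\Gamma(\alpha)}\int_{t_1-2r}^tx_2^p\,ds .
\]
Then $z\le x_2$, so $z'\ge cr^{\alpha-1}z^p$. Integrating this inequality over $[t_1-r,t_1]$ gives $z(t_1-r)\le Cr^{-\xi}$. By Jensen's inequality,
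\[
\frac1r\int_{t_1-2r}^{t_1-r}x_2\,ds\le Cr^{-\xi},
\]
with $C$ independent of $A$ and $t_1$.

The choice $r=t_1/2$ shows that $t_1\le CA^{-1/\xi}$. Summing over $r=2^{-j}t_1$, $j\ge1$, gives $I^\beta x_2(t_1)\le Ct_1^{\beta-\xi}$. Therefore, for large $A$,
\[
x_1(t_1)=4-I^\beta(x_2-A)(t_1)-I^{\alpha_1}x_2(t_1)\ge3,\qquad x_2(t_1)\ge A>1 .
\]
By continuity, the inequalities $x_1\ge2$ and $x_2\ge1$ hold on the whole maximal interval of existence. That interval thus has length at most $CA^{-1/\xi}$. Since $x_1\le4$, the infected class is unbounded on it.

\section{Conclusions}\label{sec:con}

For incommensurate models satisfying (H1) and (H2), the product $\Pi$ measures how far mass balance can fail. It gives the exact worst-case growth exponent for $p<p_c$. It also gives the exact range, $p\le p_c$, in which every such control problem has global trajectories and a finite value. In that range the maximum principle is available, as the epidemiological applications proposed in \cite{NT} require. The results also carry a warning for modeling: even in a bilinear network without sources, an optimizer can exploit unequal orders to raise a population of size $A$ to $A^{\Pi-o(1)}$.

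Our sharpness statements concern the whole class, and a particular network may behave better. It would be useful to find the exponent of a given network from its graph. Two other questions remain open: the precise growth of $\mathcal V(A)$ at $p=p_c$, and whether, for three or more orders, the exponent $\gamma(p)$ can be attained with constant rate coefficients.

\end{document}
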